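# Sharp Subproblem Complexity of Homogeneous Nonlinear Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh and Yang reduce an inequality constrained problem to a scalar equation, each evaluation of which minimizes a weighted Chebyshev norm of the cost and constraint values. We ask how many minimizations can be saved by using any other continuous, positively homogeneous function of these values, chosen afresh at every step.

For deterministic methods with exact global minimization, we determine the worst-case number needed to find an optimal value in $[1,2]$ to within $\epsilon$, including the leading constant. In general, it is $\log_2(1/\epsilon)+O(1)$. If the perturbation function is Lipschitz and semiconcave with given constants, it is $(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. In both cases, the Chebyshev Lagrangian is optimal. For convex problems with a given multiplier bound, the number is $(1+o(1))\sqrt{2\log_2(1/\epsilon)}$. This is attained with Minkowski metrics of varying exponent, but not by any combination of linear and Chebyshev Lagrangians. Exact penalty functions are not homogeneous in our sense and are not covered.

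**Key Words.** Nonlinear Lagrangian, Chebyshev norm, Minkowski metric, root finding, lower complexity bounds.

## 1. Introduction

We study the problem

$$(\mathrm P_0)\qquad \min_{x\in X} f_0(x),\qquad \text{s.t.}\quad f_i(x)\le\theta_i,\quad i=1,\dots,m,$$

where $X\subset\mathbb R^n$ is compact, all $\theta_i$ are positive, and $f=(f_0,\dots,f_m)$ is continuous with positive components. Positivity can be arranged by adding constants. We assume that the optimal value $v$ is known to lie in $[1,2]$. Put

$$G(x)=\max_{1\le i\le m}f_i(x)/\theta_i,\qquad W(s)=\min\{f_0(x)\mid x\in X,\ G(x)\le s\}.$$

Thus, $W$ is the perturbation function along the ray through $\theta$, and $v=W(1)$.

Goh and Yang (Ref. 1) replace the linear Lagrangian by the weighted Chebyshev norm $\max_i f_i(x)/e_i$. They introduce

$$\psi(\tau)=\min_{x\in X}\max\{f_0(x)/\tau,\ G(x)\}.$$

Directly from the definitions,

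$$\psi(\tau)\le s\iff W(s)\le\tau s. \tag{1}$$

Hence, $v$ is the least $\tau$ with $\psi(\tau)\le1$, without any convexity. They report about four secant iterations on an example, and set the design of more efficient algorithms as a goal. They also observe that their norm is the limit of the Minkowski metrics $[\sum_i(f_i/e_i)^p]^{1/p}$, whose other extreme, $p=1$, is the linear Lagrangian.

All these Lagrangians are positively homogeneous in $f(x)$. We determine how far the approach can be improved within the whole homogeneous family. With $L=\ln(1/\epsilon)$, the worst-case numbers of exact minimizations for deterministic methods are as follows. The classes are made precise in Definition 2.3.

| Problems | Necessary and sufficient number | Attained by |
|---|---|---|
| All | $\log_2(1/\epsilon)+O(1)$ | Chebyshev norm, bisection |
| $W$ Lipschitz and semiconcave | $(1+o(1))L/\ln L$ | Chebyshev norm, corrected secant steps |
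| Convex, bounded multiplier | $\sqrt{2\log_2(1/\epsilon)}+O(\ln L)$ | Minkowski metrics of $(f_0,G)$ |

The second row covers $C^2$ problems that satisfy the linear independence constraint qualification. The upper bounds do not depend on $n$ or $m$. The lower bounds hold already for one constraint and at most two variables, even if the Lagrangians are neither convex nor monotone. On the convex class, the Chebyshev Lagrangian alone needs at least $(1-o(1))L/\ln L$ minimizations. The Minkowski metrics, mentioned only in passing in Ref. 1, therefore give an almost quadratic saving.

Powers of the cost and constraints were used to close duality gaps in Ref. 2. Increasing homogeneous functions were used for penalization in Ref. 3, where they act on shifted constraints. Ref. 4 compares scalarizations by their approximation quality, and Ref. 5 treats a budget constraint by binary search over linear weights. For convex problems, the level-set methods of Ref. 6 use $O(L)$ subproblems, which may be solved inexactly.

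The closest lower bounds concern scalar root finding. Minimax searches for convex functions and for functions with bounded divided differences are given in Refs. 7–8, and the optimality of bisection is shown in Ref. 9. Minimax rates for monotone concave functions were obtained recently in Ref. 10. A count of the form $\log/\log\log$ appears in Radzik's analysis of Newton's method (Ref. 11), whose product estimate we adapt in Theorem 3.1. We claim no novelty for these scalar rates. In the scalar setting a query is a point, whereas here it is an entire function, and Theorem 4.1 shows that the extra freedom can change the rate. Our contributions are the lower bounds against all homogeneous Lagrangians and the method that matches them on convex problems.

The lower bounds use a resisting oracle (Ref. 12) and one geometric fact: the level sets of a homogeneous Lagrangian are dilations of one another. We exploit it by building pairs of problems such that no Lagrangian can have its minimizers near the optimum in both. In the convex case, the inequality used is the two-observation case of the homothetic axiom of revealed preference (Ref. 13).

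Section 2 sets up the model and settles the general case. Sections 3 and 4 treat regular nonconvex problems and convex problems. Section 5 gives an example, and Section 6 discusses limitations.

## 2. Homogeneous Lagrangians and Optimality of Bisection

**Definition 2.1.** A homogeneous Lagrangian is a function $x\mapsto\xi(f(x))$, where $\xi:\operatorname{int}\mathbb R^{m+1}_+\to(0,\infty)$ is continuous and $\xi(cz)=c\,\xi(z)$ for all $c>0$.

**Definition 2.2.** A *call* specifies a function $\xi$. The answer is a global minimizer $x$ of $\xi(f(\cdot))$ on $X$, together with the germ of $f$ at $x$. If there are several minimizers, any of them may be returned.

A *method* knows $X$, $\theta$, and the problem class. It chooses each call deterministically from the preceding answers, and finally estimates $v$. We write $E_N$ for the infimum, over methods making at most $N$ calls, of the worst-case absolute error on the class.

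The methods constructed below use only the value $f(x)$ from each answer.

**Definition 2.3.** Fix $0<r\le1/2$, $\Lambda>0$, and $K\ge0$.

(i) $\mathcal A$ is the class of all problems $\mathrm P_0$ satisfying the assumptions of Section 1.

(ii) $\mathcal R$ consists of those for which, on $[1-r,1+r]$, the function $W$ is finite and $\Lambda$-Lipschitz, and $W(s)-Ks^2$ is concave.

(iii) $\mathcal C$ consists of those for which $X$ and all $f_i$ are convex, and there is a Lagrange multiplier vector with $\sum_i\lambda_i\theta_i\le\Lambda$.

In the statements of the bounds, $c$ and $C$ are positive constants that depend only on $r,\Lambda,K$.

**Remark 2.1.** Suppose that $f$ is $C^2$, that $X$ is described by finitely many $C^2$ inequalities, and that the active gradients are linearly independent at every optimal solution. Then the problem belongs to $\mathcal R$ for suitable constants.

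Indeed, near an optimal solution, the active constraint functions form part of a $C^2$ coordinate system. Shifting the coordinate of each active $f_i$ by $(s'-s)\theta_i$ turns a minimizer for level $s$ into a feasible point for level $s'$. By compactness, finitely many such charts contain all minimizers for $s$ near $1$. So $W$ has quadratic upper supports with uniformly bounded coefficients near $1$.

**Remark 2.2.** If $\tau\ge v$, every minimizer in the definition of $\psi(\tau)$ is feasible and has cost at most $\tau$. Thus, an estimate with error $\epsilon$ and one more call give a feasible $2\epsilon$-optimal point.

Say that $\tilde f$ is an *outward modification* of $f$ if every vector in $\tilde f(X)$ has the form $cz$ with $c\ge1$ and $z\in f(X)$.

**Lemma 2.1.** Let $x$ minimize $\xi(f(\cdot))$. If $\tilde f$ is an outward modification of $f$ that agrees with $f$ near $x$, then the same answer is valid for $\tilde f$.

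**Proof.** For $c\ge1$ and $z\in f(X)$, we have $\xi(cz)\ge\xi(z)\ge\xi(f(x))=\xi(\tilde f(x))$. □

All our lower bounds follow one scheme, with $m=1$ and $\theta_1=1$. We keep a provisional problem and a *window*, which is a relatively open subset of $X$. At each call, we modify the problem outward on a compact subset of the window. We then shrink the window so that some minimizer lies outside it, and return that minimizer. By Lemma 2.1, all earlier answers remain valid.

After $N$ calls, we produce two further modifications that belong to the class. The method cannot distinguish them. If their optimal values differ by $D$, its error is at least $D/2$ on one of them.

**Theorem 2.1. Optimality of Bisection.** We have $2^{-N-3}\le E_N(\mathcal A)\le2^{-N-1}$.

**Proof.** By (1), a Chebyshev call decides whether $v\le\tau$. Bisection gives the upper bound.

For the lower bound, let

$$X=\{1,\dots,2^{N+1}\},\qquad t_i=1+i2^{-N-1},\qquad f(i)=s_i\,(t_i,1).$$

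Increasing some $s_i$ is an outward modification. The window is a block of consecutive indices on which $s_i=1-\eta$ for some $\eta>0$, and all indices before it have $s_i>1$. Initially, the window is $X$ and $\eta=2^{-N-3}$.

Given $\xi$, let $a$ and $b$ be the minima of $\xi(t_i,1)$ over the left and right halves of the window. If $b\le a$, take the left half as the new window. If $a<b$, choose $0<\eta'\le\eta$ with $(1+\eta')a<(1-\eta')b$. Set $s_i=1+\eta'$ on the left half and $s_i=1-\eta'$ on the right half, and take the right half as the new window. In either case, some minimizer lies outside the new window.

After $N$ calls, the window is $\{i,i+1\}$, and the current problem has $v\le t_i$. Raising $s_i$ above $1$ gives a problem with

$$v\ge(1-2^{-N-3})\,t_{i+1}\ge t_i+2^{-N-2}.$$

Both optimal values lie in $[1,2]$. □

## 3. Regular Nonconvex Problems

A quadratic correction keeps the secant iterates on the feasible side of the root. This gives the upper bound on $\mathcal R$.

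**Theorem 3.1. Corrected Secant Method.** With Chebyshev calls alone, one attains error at most $(C/N)^N$ on $\mathcal R$.

**Proof.** Put $H(s)=W(s)/s$ and $\kappa=8+6\Lambda$. On $[1-r,1]$, we have $1\le W\le2+\Lambda$ and $-\Lambda\le W'\le0$. Hence, in the sense of distributions,

$$1\le-H'\le\kappa,\qquad H''=\frac{W''}{s}-\frac{2W'}{s^2}+\frac{2W}{s^3}\le2K_1,$$

where $K_1=2K+12\Lambda+16$. Let $r_1=\min\{r,1/(4K_1)\}$. On $[1-r_1,1]$, the function

$$\tilde H(s)=H(s)-K_1(1-s)^2$$

is concave, has slopes in $[-\kappa,-1/2]$, and satisfies $\tilde H(1)=v$. For $\tau\in[v,v+r_1]$, relation (1) shows that $\psi(\tau)$ is the unique $s\in[1-r_1,1]$ with $H(s)=\tau$.

A bounded number of bisection steps gives $\tau_1\in[v,v+r_1/2]$. Put $\tau_0=\tau_1+r_1/2$, and define

$$d_j=1-\psi(\tau_j),\qquad y_j=\tau_j-K_1d_j^2=\tilde H(1-d_j),$$

$$\sigma_j=\frac{y_{j-1}-y_j}{d_{j-1}-d_j},\qquad \tau_{j+1}=y_j-\sigma_jd_j\qquad(j\ge1).$$

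If $d_j=0$, then $\tau_j=v$ and we stop. Otherwise, $\tau_{j+1}$ is the value at $s=1$ of an extrapolated chord of $\tilde H$. So $v\le\tau_{j+1}<\tau_j$ and $0\le d_{j+1}<d_j$. By concavity, the $\sigma_j$ are nondecreasing and lie in $[1/2,\kappa]$. Moreover,

$$\sigma_{j+1}(d_j-d_{j+1})=y_j-y_{j+1}=\sigma_jd_j+K_1d_{j+1}^2\ge\sigma_jd_j.$$

It follows that

$$d_{j+1}/d_j\le1-\sigma_j/\sigma_{j+1}\le\ln(\sigma_{j+1}/\sigma_j).$$

The right-hand sides sum to at most $\ln(2\kappa)$. By the arithmetic–geometric mean inequality,

$$0\le\tau_{J+1}-v\le\kappa d_{J+1}\le\kappa\,[\ln(2\kappa)/J]^J.$$

This requires $J+O(1)$ calls, which proves the bound. □

For the lower bounds, we need a smooth maximum. Fix an even convex $C^\infty$ function $\varphi$ with $\varphi(u)=|u|$ for $|u|\ge1$. For $\nu>0$, set

$$M_\nu(a,b)=\tfrac12\big[a+b+\nu\varphi((a-b)/\nu)\big].$$

This function is convex, and its partial derivatives are nonnegative with sum $1$. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge\nu$.

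**Theorem 3.2. No Homogeneous Lagrangian Does Better.** We have $E_N(\mathcal R)\ge(c/N)^N$. The bound holds already for $C^\infty$ problems with two variables and one constraint that satisfy the linear independence constraint qualification at every optimal solution. These problems can be chosen to converge, with all derivatives, to a single problem as $N\to\infty$.

**Proof.** *Step 1. The problems.* Let $h_0=\min\{\Lambda,1\}/3$, $\bar y=2h_0$, and $Y=[\bar y-h_0,\bar y+h_0]$. For a continuous function $\beta:Y\to[1,2]$, take

$$X=[1/4,6]\times Y,\qquad f(t,y)=\frac{\beta(y)+y}{t+y}\,(t,1). \tag{2}$$

Then $f_0=\beta(y)+y(1-f_1)$. For each $y$, every value $s\in[1/2,3/2]$ of $f_1$ is attained, at $t=(\beta(y)+y)/s-y\in[1/3,5]$. Therefore,

$$W(s)=\min_{y\in Y}\,[\beta(y)+y(1-s)],\qquad 1/2\le s\le3/2.$$

This function is concave and $\Lambda$-Lipschitz. So the problem belongs to $\mathcal R$, and $v=\min\beta$.

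Raising $\beta$ is an outward modification. By homogeneity, the $y$-component of the answer to a call can be any maximizer of

$$\frac{\Gamma(y)}{\beta(y)+y},\qquad\text{where}\quad\Gamma(y)=\max_{1/4\le t\le6}\frac{t+y}{\xi(t,1)}. \tag{3}$$

Whatever $\xi$ is, the function $\Gamma$ is positive and convex.

*Step 2. Two candidates.* Fix $0<g_0\le2^{-N-1}$, and put

$$\eta=\frac{h_0}{4(N+1)},\qquad h_j=h_0-3j\eta,\qquad g_{j+1}=g_j\eta/8.$$

Write $u=|y-\bar y|$. After $j$ calls, the window is $\{u<h_j\}$. The provisional function $\beta_j$ is convex, is smooth except at $\bar y$, and satisfies

$$\beta_j=w_j+g_ju\qquad\text{for }u\le h_j.$$

We start with $\beta_0=1+g_0u$. For $i=1,2$, define

$$w^i=w_j+g_j(h_j-i\eta),\qquad V^i=w^i+g_{j+1}u,\qquad\nu=g_j\eta/2.$$

Let $\beta^i=M_\nu(\beta_j,V^i)$ in the window, and $\beta^i=\beta_j$ elsewhere. In the window,

$$\beta_j-V^i=g_j(u-h_j+i\eta)-g_{j+1}u.$$

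This is less than $-\nu$ for $u\le h_{j+1}$, and greater than $\nu$ for $u$ near $h_j$. Hence, $\beta^i\ge\beta_j$, the two functions differ only on a compact subset of the window, and $\beta^i=V^i$ for $u\le h_{j+1}$.

So either candidate can serve as $\beta_{j+1}$. All these functions are $g_0$-Lipschitz and agree with $\beta_0$ at the ends of $Y$, so their values stay in $[1,2]$.

*Step 3. One candidate has a maximizer of (3) with $u\ge h_{j+1}$.* Suppose not. Write $h=h_{j+1}$, $g=g_{j+1}$, and $A_i=w^i+\bar y\le3$. Let $Q_i$ be the maximum of (3) for $\beta^i$.

The function $\Gamma(y)-Q_i[\beta^i(y)+y]$ is nonpositive, and it is convex on each of $[\bar y-h,\bar y]$ and $[\bar y,\bar y+h]$. It is negative at $\bar y\pm h$ and vanishes somewhere between these points. It must therefore vanish at $\bar y$. Consequently,

$$\frac{\Gamma(\bar y\pm h)}{\Gamma(\bar y)}<1+\frac{h(g\pm1)}{A_i},\qquad i=1,2.$$

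Take the plus sign with $i=1$ and the minus sign with $i=2$, and add. Since $\Gamma$ is convex, the left-hand sides sum to at least $2$. We obtain $(1+g)/A_1>(1-g)/A_2$, that is,

$$A_1-A_2<g(A_1+A_2)\le6g.$$

But $A_1-A_2=g_j\eta=8g$, a contradiction. We choose the candidate whose existence has just been shown, and return the corresponding point.

*Step 4. Completion.* After $N$ calls, repeat Step 2 with $g_{N+1}$ replaced by $0$. This gives two $C^\infty$ convex functions $\beta$ with minima $w^1$ and $w^2$. The optimal values differ by

$$D=g_N\eta=g_0\,\eta\,(\eta/8)^N. \tag{4}$$

With $g_0=2^{-N-1}$, this gives the bound.

The optimal solutions are interior to $X$, and $\partial f_1/\partial t\ne0$, so the constraint qualification holds. Finally, each piece of $\beta$ is affine or is $M_\nu$ of two affine functions. Its $k$th derivative is $O(g_0\eta^{1-k})$, with a constant depending only on $k$. Hence, $\beta\to1$ with all derivatives as $N\to\infty$. □

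Theorems 3.1 and 3.2 give the second row of the table.

## 4. Convex Problems

For a problem in $\mathcal C$, put $\lambda^*=\sum_i\lambda_i\theta_i\in[0,\Lambda]$. Then

$$f_0(x)+\lambda^*[G(x)-1]\ge v,\qquad\forall x\in X. \tag{5}$$

A linear call can nearly halve an interval containing $\lambda^*$. Once that interval has length $\delta$, a Chebyshev call can reduce the error in $v$ by a factor of order $\delta$. We show that one Minkowski call with a suitable exponent does both jobs. For $\tau,\mu>0$ and $1<p<\infty$, define

$$\mathscr M(x)=\big[\tau\,(f_0(x)/\tau)^p+\mu\,G(x)^p\big]^{1/p}. \tag{6}$$

This is a convex homogeneous Lagrangian. For $m=1$, it is a weighted Minkowski metric as in Ref. 1. The multiplier update below resembles that of the exponential method of multipliers (Ref. 14).

**Theorem 4.1. Minkowski Method.** Using $O(\log N)$ Chebyshev calls followed by calls of the form (6), one attains on $\mathcal C$ an error at most $2^{-N^2/2+O(N\log N)}$ after $N$ calls.

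**Proof.** Let $\gamma=1/(2N)$. We maintain an interval in $[1,2]$ of length $\ell\le\gamma$ containing $v$, and an interval $[\lambda^-,\lambda^+]\subset[0,\Lambda]$ of length $\delta$ containing $\lambda^*$. The first is initialized by $\lceil\log_2(2N)\rceil$ bisection steps, and the second is initially $[0,\Lambda]$. We stop if $\ell=0$. The updates below give $\ell=0$ whenever they give $\delta=0$.

Let $\tau$ and $\mu$ be the midpoints of the two intervals, so that $\mu\ge\delta/2$. Call (6) with

$$p=1+\frac{\gamma\delta}{\mu\ell}.$$

We have $|\ln(\tau/v)|\le\ell/2$, and hence $|(p-1)\ln(\tau/v)|\le\gamma\delta/(2\mu)\le1$. Since $|\exp(a)-1|\le2|a|$ for $|a|\le1$,

$$\big|\mu(\tau/v)^{p-1}-\mu\big|\le\gamma\delta. \tag{7}$$

For the returned point $x$, set

$$z=f_0(x),\qquad s=G(x),\qquad t=z/s,\qquad\lambda=\mu(\tau/t)^{p-1}.$$

The set of pairs that dominate $(f_0(x'),G(x'))$ for some $x'\in X$ is convex and contains $(v,1)$. The function $\tau(z/\tau)^p+\mu s^p$ attains its minimum over this set at $(z,s)$, where its gradient is a positive multiple of $(1,\lambda)$. The first-order condition and (5) give

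$$z+\lambda(s-1)\le v\le z+\lambda^*(s-1). \tag{8}$$

If $s=1$, then $v=z$ and we stop. Two cases remain.

(i) Let $s<1$. By (8), $\lambda^*\le\lambda$. Also $z\ge v$, so $t\ge v/s>v$, and (7) gives $\lambda\le\mu+\gamma\delta$. The new multiplier interval is $[\lambda^-,\lambda]$. By (8), $v$ lies in a known interval of length $(\lambda-\lambda^-)(1-s)$. Now,

$$1-s\le\ln(t/v)\le\frac\ell2+\frac{\ln(\mu/\lambda)}{p-1}.$$

The last term is nonpositive if $\lambda\ge\mu$. If $\lambda<\mu$, then

$$(\lambda-\lambda^-)\ln(\mu/\lambda)\le(1-\lambda^-/\lambda)(\mu-\lambda)\le\frac{\delta}{2\mu}\cdot\frac\delta2.$$

In either event, the length is at most $\delta\ell/2+\delta\ell/(4\gamma)\le\delta\ell/\gamma$.

(ii) Let $s>1$. By (8), $\lambda\le\lambda^*$ and $z\le v$. So $t\le v/s<v$, and (7) gives $\lambda\ge\mu-\gamma\delta$. The new multiplier interval is $[\lambda,\lambda^+]$. By (8), $v$ lies in a known interval of length $(\lambda^+-\lambda)(s-1)$. Now,

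$$\ln s\le\ln(v/t)\le\frac\ell2+\frac{\ln(\lambda/\mu)}{p-1}\le\frac\ell2+\frac{\ell}{2\gamma}\le\frac\ell\gamma\le1.$$

Hence, $s-1\le2\ell/\gamma$, and the length is at most $2\delta\ell/\gamma$.

We intersect the new interval for $v$ with the old one, so $\ell\le\gamma$ persists. In both cases,

$$\delta_{j+1}\le(1/2+\gamma)\delta_j,\qquad\ell_{j+1}\le2\delta_j\ell_j/\gamma.$$

Thus, $\delta_j\le3\Lambda2^{-j}$ for $j\le N$. After $J=N-\lceil\log_2(2N)\rceil$ Minkowski calls,

$$\ell_J\le(12\Lambda N)^J\,2^{-J(J-1)/2}.\qquad\square$$

**Remark 4.1.** No large penalty parameter is hidden in (6). As a function of $(f_0,G)$, it is a norm bounded by $f_0+\max\{1,\Lambda\}G$ at every step.

**Theorem 4.2. Optimality of the Minkowski Method.** We have

$$E_N(\mathcal C)\ge2^{-N^2/2}(c/N^2)^N.$$

The bound holds already for $C^\infty$ problems with one variable and one linear constraint.

**Proof.** *Step 1. The problems.* Let $\delta_0=\min\{\Lambda/2,1/8\}$. Take $X=[1/2,3/2]$ and $f(s)=(F(s),s)$, where $F$ is positive and convex, with slopes in $[-2\delta_0,-\delta_0]$. Then $v=F(1)$, and the problem belongs to $\mathcal C$ if $1\le F(1)\le2$.

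Replacing $F$ by another such function $\tilde F\ge F$ with the same endpoint values is an outward modification. Indeed, $F(s)/s$ and $\tilde F(s)/s$ are strictly decreasing and have the same range. So for each $s$, there is $s'\le s$ with $F(s')/s'=\tilde F(s)/s$, and then $(\tilde F(s),s)=(s/s')(F(s'),s')$.

*Step 2. Two candidates.* For a compact interval $I$, write

$$V[w,I](s)=w+\max_{\lambda\in I}\lambda(1-s).$$

After $j$ calls, the window is $\{|s-1|<h_j\}$. The provisional cost $F_j$ is smooth except at $1$. It equals $V[w_j,I_j]$ on the closed window, where $I_j$ has length $\delta_j$. We start with $F_0=V[1,[\delta_0,2\delta_0]]$ and any $h_0\in(0,1/2]$.

Put $\gamma=1/(6N)$ and $\Delta=\gamma\delta_jh_j/4$. Let $I^1,I^2\subset I_j$ be intervals at distance at least $\gamma\delta_j$ from both ends of $I_j$. For $i=1,2$, put

$$w^i=w_j+i\Delta,\qquad V^i=V[w^i,I^i].$$

Let $F^i=M_{\Delta/2}(F_j,V^i)$ in the window, and $F^i=F_j$ elsewhere. In the window,

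$$i\Delta-\delta_j|s-1|\le V^i-F_j\le i\Delta-\gamma\delta_j|s-1|.$$

The upper bound shows that $F^i=F_j$ near the ends of the window. The lower bound shows that

$$F^i=V^i\qquad\text{for}\quad|s-1|\le\Delta/(2\delta_j). \tag{9}$$

This range includes $|s-1|\le4\Delta$, because $\delta_j\le1/8$. Each $F^i$ is convex, is smooth except possibly at $1$, has slopes in the required range, and satisfies $F^i\ge F_j$. The windows will at least halve at each step, so $1\le w^i\le17/16$ throughout.

For the present theorem, choose $I^1$ to the left of $I^2$, at distance $\gamma\delta_j$ from it, both of length

$$\delta_{j+1}=(1-3\gamma)\delta_j/2.$$

Set $h_{j+1}=\gamma\Delta/8$.

*Step 3. One candidate has a minimizer with $|s-1|\ge h_{j+1}$.* Suppose not. Let $P_i=(z_i,s_i)$ be the value of $f$ at a minimizer for $F^i$, and put $\omega=\delta_jh_{j+1}$. By (9),

$$|z_i+\lambda s_i-(w^i+\lambda)|\le\omega,\qquad\forall\lambda\in I_j. \tag{10}$$

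Define

$$c_1=\max_{\lambda\in I^1}\frac{w^1+\lambda}{z_2+\lambda s_2},\qquad c_2=\max_{\lambda\in I^2}\frac{w^2+\lambda}{z_1+\lambda s_1}.$$

Then $c_1z_2=V^1(c_1s_2)$ and $c_2z_1=V^2(c_2s_1)$. By (10),

$$|c_i-1|\le(\Delta+\omega)/(1-\omega)\le2\Delta,$$

so $c_1s_2$ and $c_2s_1$ lie within $4\Delta$ of $1$. By (9), the vector $c_1P_2$ is attained in the first problem, and $c_2P_1$ is attained in the second. Minimality and homogeneity give

$$\xi(P_1)\le c_1\xi(P_2)\le c_1c_2\,\xi(P_1),\qquad\text{hence}\quad c_1c_2\ge1. \tag{11}$$

Let $\lambda_1,\lambda_2$ attain the two maxima, and put $a=w^2+\lambda_1$ and $b=w^1+\lambda_2$. Both numbers lie in $[1,2]$. We have

$$(w^1+\lambda_1)(w^2+\lambda_2)=ab-\Delta(\lambda_2-\lambda_1)\le ab-\gamma\delta_j\Delta=ab-8\omega.$$

Using (10) again,

$$c_1c_2\le\frac{ab-8\omega}{(a-\omega)(b-\omega)}\le\frac{ab-8\omega}{ab-4\omega}<1.$$

This contradicts (11).

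*Step 4. Completion.* After $N$ calls, repeat Step 2 with both $I^i$ reduced to the midpoint of $I_N$. The two resulting costs are $C^\infty$, and their optimal values differ by

$$D=\gamma\delta_Nh_N/4. \tag{12}$$

Since $(1-3\gamma)^N\ge1/2$, we have $\delta_j\ge\delta_02^{-j-1}$. Also, $h_{j+1}=\gamma^2\delta_jh_j/32$. Therefore,

$$D\ge h_0\,2^{-N^2/2}(c/N^2)^N.$$

Take $h_0=1/2$. □

Theorems 4.1 and 4.2 give $\log_2(1/E_N)=N^2/2+O(N\log N)$ on $\mathcal C$, which is the third row of the table. The same construction shows that the two extreme exponents are not enough.

**Theorem 4.3. Linear and Chebyshev Lagrangians.** On $\mathcal C$, a method making $N$ calls has worst-case error at least:

(i) $(c/N)^N$, if all its calls are weighted Chebyshev norms;

(ii) $2^{-N^2/4}(c/N)^N$, if each call is linear or a weighted Chebyshev norm.

**Proof.** We follow the preceding proof, changing only the choice of $I^1$, $I^2$, and $h_{j+1}$.

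For a linear call $z+\lambda s$, keep the two disjoint intervals, and choose $i$ with $\lambda\notin I^i$. By (9), $F^i(s)+\lambda s$ is strictly monotone for $|s-1|\le\Delta/(2\delta_j)$. So we may take

$$h_{j+1}=\Delta/(2\delta_j)=\gamma h_j/8.$$

For a Chebyshev call $\max\{z/e_0,s/e_1\}$, let both $I^i$ be $I_j$ shortened by $\gamma\delta_j$ at each end, and take

$$h_{j+1}=\Delta/8=\gamma\delta_jh_j/32.$$

The minimizer is an endpoint of $X$ or satisfies $F^i(s)/s=e_0/e_1$. In the new window, $|F^i(s)/s-w^i|\le3h_{j+1}<\Delta/2$. Since $w^2-w^1=\Delta$, at most one candidate has its minimizer there.

If the run contains $k$ linear calls, then all $\delta_j\ge\delta_02^{-k-1}$. By (12),

$$D\ge2^{-k(N-k+1)}(c/N)^N.$$

Taking $k=0$ gives (i). The inequality $k(N-k+1)\le(N+1)^2/4$ gives (ii), after decreasing $c$. □

Thus, linear and Chebyshev calls together require at least $(2-o(1))\sqrt{\log_2(1/\epsilon)}$ calls, a factor $\sqrt2$ above the optimum.

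Section 4 of Ref. 1 introduces a second Lagrangian, which is not homogeneous in $f$:

$$\mathscr L'(x,d)=\max\Big\{f_0(x),\ \max_{1\le i\le m}[f_i(x)-\theta_i]/d_i\Big\}.$$

Our construction also limits what it can add.

**Corollary 4.1.** Let $0<d_0\le1$. Suppose that methods may also call $\mathscr L'(\cdot,d)$, with all $d_i\ge d_0$. Then the lower bounds of Theorems 3.2 and 4.2 remain valid after multiplication by $d_0$.

**Proof.** It suffices to show that, for every problem in the constructions, such a call has its minimizers outside the initial window. Either candidate may then be chosen. Later modifications do not decrease $\mathscr L'$ at any point, so the answer stays valid.

In Theorem 4.2, take $h_0=d_0/2$. For $s\le1+h_0$, we have $(s-1)/d_1\le1/2<F(s)$. So $\mathscr L'=F$ there, and it is strictly decreasing.

In Theorem 3.2, take $g_0=2^{-N-1}d_0$. As $t$ increases, $f_0$ increases and $f_1$ decreases. Using $f_0=\beta(y)+y(1-f_1)$, we find

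$$\min_t\mathscr L'=\max\left\{\frac{\beta(y)}{1+d_1y},\ \frac{\beta(y)+y}{1+4y}\right\}.$$

Since $\beta\ge1$, $|\beta'|\le d_0/4$, and $y\le1$, both terms are strictly decreasing in $y$. The minimizer is therefore at the right end of $Y$.

Finally, (4) is proportional to $g_0$, and (12) is proportional to $h_0$. □

## 5. Illustrative Example

The obstruction (11) can be seen in two linear programs. Let $X=[1/2,3/2]$, impose $f_1(x)=x\le1$, and take either

$$f_0(x)=2-x\qquad\text{or}\qquad f_0(x)=5-3x.$$

Both are solved by $x=1$, where $f$ equals $P_1=(1,1)$ and $P_2=(2,1)$, respectively. The first problem attains $(2/3)P_2$ at $x=2/3$. The second attains $(5/4)P_1$ at $x=5/4$. If one homogeneous Lagrangian were minimized at $x=1$ in both problems, we would have

$$\xi(P_1)\le(2/3)\,\xi(P_2)\le(5/6)\,\xi(P_1),$$

which is impossible. The proof of Theorem 4.2 nests $N$ such pairs, each inside the window left by its predecessor.

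The nonconvex problems (2) are related to the example of Ref. 1, whose cost is $1-x_1x_2$. In the variables $x_1=f_1-1$ and $x_2=y$, their cost is $\beta(x_2)-x_1x_2$, with $\beta$ close to $1$ in every $C^k$ norm. The constraints differ. In Ref. 1, the perturbation function is $1-s^2/16$, and its smoothness explains the quick convergence of the secant method. In (2), it bends on many scales near $s=1$, although the data remain uniformly smooth.

## 6. Concluding Remarks

On the two nonconvex classes, no homogeneous Lagrangian improves on the Chebyshev norm of Ref. 1 to leading order. On convex problems with bounded multipliers, Minkowski metrics of varying exponent do much better, and they are optimal to leading order.

The homogeneity assumption cannot simply be dropped. By (5), the exact penalty function $f_0+(\Lambda+1)\max\{G-1,0\}$ solves every problem in $\mathcal C$ in one minimization; see Ref. 15 for the general theory. Its level sets all have their corners on the constraint boundary, whereas those of a homogeneous Lagrangian move along rays from the origin. Our lower bounds measure the cost of this difference.

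We have counted exact subproblems, and not the work needed to solve them. Inexact answers and randomized methods are not treated. Also, for $m>1$, the optimal Lagrangian (6) applies a Minkowski metric to the cost and the largest scaled constraint. We do not know the complexity when only the plain metrics $[\sum_i(f_i/e_i)^p]^{1/p}$ are available.
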